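# ROTUNDITY OF CONJUGATE KERNELS AND CHARACTERIZATIONS FOR STRICT DIFFERENTIABILITY OF INFIMAL CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous convex function is strictly differentiable wherever it is differentiable. We determine, in every Banach space, the convex kernels that pass this property on to their infimal convolutions with arbitrary nonconvex functions. For Fréchet derivatives, the condition is local uniform rotundity of the conjugate kernel, and we compute exactly how much strictness can be lost without it. For Gâteaux derivatives, the condition is uniform Gâteaux differentiability of the kernel. The same characterizations hold for distance functions. We deduce a generic differentiability theorem that requires no nearest points. We also show that every nonreflexive space with separable dual has an equivalent Fréchet smooth norm, with strictly convex dual, for which generic differentiability of distance functions fails.

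**Key words.** infimal convolution, distance function, strict differentiability, Fréchet subdifferential, local uniform rotundity.

**Mathematics Subject Classification:** 49J52, 49J50, 46B20, 41A65

## 1. Introduction

Let $X$ be a nonzero real Banach space with dual $X^*$, and let $\mathbb B(x;r)$ be the closed ball with center $x$ and radius $r$. By a *kernel* we mean a convex function $\varphi:X\to[0,\infty)$ that is bounded on bounded sets and satisfies $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. A function $f:X\to(-\infty,\infty]$ is *admissible* if it is finite somewhere and $f\ge -c(1+\|\cdot\|)$ for some $c\ge0$. Their *infimal convolution* is
$$
(f\oplus\varphi)(x):=\inf\{f(w)+\varphi(x-w)\mid w\in X\}.
$$
The kernel $\alpha\|\cdot\|^2$ gives the quadratic infimal convolution. If $f$ is the indicator function $\delta(\cdot;\Omega)$ of a nonempty set and $\varphi=\frac12\|\cdot\|^2$, then $f\oplus\varphi=\frac12d(\cdot;\Omega)^2$, where $d(\cdot;\Omega)$ is the *distance function*.

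Nam and Cuong [14] proved strict differentiability of infimal convolutions in finite dimensions, for smooth kernels and under uniqueness and compactness assumptions on the minimizers. (They write $\varphi(w-x)$, which only reflects the kernel.) Their appendix recalls two properties that a continuous convex function has in any Banach space:

**(F)** Fréchet differentiability at a point implies Fréchet strict differentiability there.

**(G)** Gâteaux differentiability at a point implies Hadamard strict differentiability there.

These two parts of [14] suggest a question. *For which kernels does every infimal convolution have property* (F), *or property* (G)? In infinite dimensions minimizers need not exist, and even a $C^\infty$ kernel on $\ell^2$ can fail to give (F).

In this paper we answer both questions with no restriction on $X$. All infimal convolutions have (F) if and only if the conjugate $\varphi^*$ is locally uniformly rotund. In that case a single Fréchet subgradient already forces strict differentiability. All infimal convolutions have (G) if and only if $\varphi$ is uniformly Gâteaux differentiable on bounded sets.

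The closest earlier results are sufficient conditions for distance functions. If the norm is uniformly Gâteaux differentiable, then $-d(\cdot;\Omega)$ is Clarke regular outside $\Omega$, and so (G) holds there; see Zajíček [18], Borwein, Fitzpatrick and Giles [3], and Wu and Ye [17]. We prove the converse. Fréchet derivatives and subgradients were related to minimizing sequences and nearest points in [2, 9]. Everywhere differentiable solutions of the eikonal equation in Banach spaces are studied in [12].

Generic Fréchet differentiability of distance functions is known for uniformly Fréchet differentiable norms [8, 19], for uniformly Gâteaux differentiable norms on Asplund spaces (see [4]), and for Fréchet smooth Kadec norms on reflexive spaces (see [2]). Almost proximinal sets are treated in [7]. In the first three settings the space is Asplund and the dual norm is weak\* locally uniformly rotund. We show that these two conditions suffice. We also show that the second cannot be weakened to strict convexity in any nonreflexive space with separable dual, even if the norm is Fréchet smooth.

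Section 2 collects definitions and known results. Section 3 studies approximate projections at points of Fréchet subdifferentiability. Section 4 gives exact bounds for the loss of strictness, and Section 5 derives the characterizations. Section 6 treats generic differentiability, using a renorming constructed in the Appendix.

## 2. Preliminaries

Let $u:X\to\mathbb R$ be locally Lipschitz. Its *Fréchet subdifferential* $\widehat\partial u(\bar x)$ consists of all $p\in X^*$ with
$$
\liminf_{y\to0}\frac{u(\bar x+y)-u(\bar x)-\langle p,y\rangle}{\|y\|}\ge0 .
$$
Its *Lipschitz modulus* and *Clarke directional derivative* are
$$
\operatorname{lip}u(\bar x):=\limsup_{x,y\to\bar x,\ x\ne y}\frac{u(y)-u(x)}{\|y-x\|},\qquad
u^\circ(\bar x;h):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{u(x+th)-u(x)}{t}.
$$
The function $u$ is *Fréchet strictly differentiable* at $\bar x$ with derivative $p$ exactly when $\operatorname{lip}(u-p)(\bar x)=0$. It is *Hadamard strictly differentiable* there with derivative $p$ exactly when $u^\circ(\bar x;h)\le\langle p,h\rangle$ for all $h$; see [5, Section 2.2]. It is *Clarke regular* at $\bar x$ if the one-sided derivative $u'(\bar x;h)$ exists and equals $u^\circ(\bar x;h)$ for all $h$.

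Fix a kernel $\varphi$. It is Lipschitz on bounded sets, and its convex subdifferential $\partial\varphi(z)$ is never empty. Its conjugate $\varphi^*(p):=\sup_z\{\langle p,z\rangle-\varphi(z)\}$ is finite and bounded below. Define
$$
g(z,p):=\varphi(z)+\varphi^*(p)-\langle p,z\rangle\ge0,\qquad
\Delta(p,q):=\varphi^*(p)+\varphi^*(q)-2\varphi^*\Big(\frac{p+q}2\Big).
$$
Then $g(z,p)=0$ if and only if $p\in\partial\varphi(z)$. The definition of $\varphi^*$ gives
$$
\varphi(z+y)-\varphi(z)\ge\langle p,y\rangle-g(z,p),\qquad
\Delta(p,q)=\inf_{z\in X}\big[g(z,p)+g(z,q)\big].\tag{2.1}
$$

Put $Q_\varepsilon(p):=\{q\in X^*\mid\Delta(p,q)\le\varepsilon\}$. This set contains $p$ and is bounded. Indeed, a bound on $g(z,p)$ bounds $z$, and a bound on $g(z,q)$ then bounds $q$ by (2.1). Hence the limits
$$
\lambda(p):=\lim_{\varepsilon\downarrow0}\sup_{q\in Q_\varepsilon(p)}\|q-p\|,\qquad
\lambda(p;h):=\lim_{\varepsilon\downarrow0}\sup_{q\in Q_\varepsilon(p)}\langle q-p,h\rangle
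$$
are finite and nonnegative.

We call $\varphi^*$ *locally uniformly rotund* (LUR) at $p$ if $\Delta(p,q_k)\to0$ implies $\|q_k-p\|\to0$, that is, if $\lambda(p)=0$. We call it *weak\* LUR* at $p$ if $\Delta(p,q_k)\to0$ implies $q_k\xrightarrow{w^*}p$, that is, if $\lambda(p;h)=0$ for all $h$. When no point is named, the property is required at every point.

For $\varphi=\frac12\|\cdot\|^2$ we have $4\Delta(p,q)=2\|p\|^2+2\|q\|^2-\|p+q\|^2$. We then recover the usual properties of the dual norm [6, Chapter II]: unit functionals with $\|p+q_k\|\to2$ satisfy $q_k\to p$ in norm, respectively weak\*.

A convex function $\psi$ is *uniformly Gâteaux differentiable* on a set $K$ if, for every $h\in X$,
$$
\sup_{z\in K}\frac{\psi(z+th)+\psi(z-th)-2\psi(z)}t\to0\quad\text{as }t\downarrow0.\tag{2.2}
$$
For a norm, $K$ is understood to be the unit sphere.

We use the following known results.

**Theorem 2.1.** *Let $X$ be an Asplund space and let $u:X\to\mathbb R$ be locally Lipschitz.*

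**(i)** [13, Corollary 2.29] *The set of $x$ with $\widehat\partial u(x)\ne\emptyset$ is dense.*

**(ii)** [15, Theorem 2.32] *Every nonempty bounded set $A\subset X^*$ has nonempty slices $\{q\in A\mid\langle q,h\rangle>\alpha\}$, $h\in X$, of arbitrarily small diameter.*

**(iii)** [14, Theorem 6.1] *The function $u$ is Fréchet strictly differentiable at $\bar x$ if and only if there is $p\in X^*$ such that $\|p_k-p\|\to0$ whenever $x_k\to\bar x$ and $p_k\in\widehat\partial u(x_k)$.*

**Theorem 2.2** (Hagler and Sullivan [10])**.** *If $X$ has an equivalent Gâteaux smooth norm, then every bounded sequence in $X^*$ has a weak\* convergent subsequence.*

## 3. Approximate Projections and Fréchet Subgradients

In this section $f$ is admissible and $u:=f\oplus\varphi$. As in [14], for $\eta>0$ we consider the nonempty set
$$
\mathcal P(x;\eta):=\{w\in X\mid f(w)+\varphi(x-w)<u(x)+\eta\}.
$$
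We begin with a variant of [14, Proposition 3.3].

**Lemma 3.1.** *The function $u$ is finite. For every bounded $K\subset X$, the set $W:=\bigcup_{x\in K}\mathcal P(x;1)$ is bounded and $u$ is Lipschitz on $K$.*

**Proof.** Fixing one point of $\operatorname{dom}f$ shows that $u$ is bounded above on $K$. The growth assumptions show that $f(w)+\varphi(x-w)$ is bounded below and tends to $\infty$ as $\|w\|\to\infty$, uniformly in $x\in K$. Thus $u$ is finite and $W$ is bounded. On $K$, the function $u$ is the infimum of the equi-Lipschitz functions $f(w)+\varphi(\cdot-w)$, $w\in W$. $\square$

The next lemma extends to general kernels an observation on distance functions from [2, 9].

**Lemma 3.2.** *Let $p\in\widehat\partial u(\bar x)$ and $\varepsilon>0$. There is $\eta\in(0,1]$ such that $g(\bar x-w,p)\le\varepsilon$ for all $w\in\mathcal P(\bar x;\eta)$.*

**Proof.** Choose $v$ with $g(v,p)\le\varepsilon/3$, and $M>0$ with $\|v-(\bar x-w)\|\le M$ for all $w\in\mathcal P(\bar x;1)$. Choose $t\in(0,1)$ such that
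$$
u(\bar x+y)-u(\bar x)\ge\langle p,y\rangle-\frac{\varepsilon}{3M}\|y\|\quad\text{whenever }\|y\|\le tM.
$$
Set $\eta:=\min\{1,t\varepsilon/3\}$. For $w\in\mathcal P(\bar x;\eta)$, put $z:=\bar x-w$ and $y:=t(v-z)$. By convexity,
$$
t\langle p,v-z\rangle-\frac{t\varepsilon}3\le u(\bar x+y)-u(\bar x)\le\varphi(z+y)-\varphi(z)+\eta\le t\big(\varphi(v)-\varphi(z)\big)+\frac{t\varepsilon}3 .
$$
Dividing by $t$ gives $g(z,p)\le g(v,p)+2\varepsilon/3\le\varepsilon$. $\square$

A subgradient at one point therefore controls the increments of $u$ between all nearby points.

**Proposition 3.3.** *Let $p\in\widehat\partial u(\bar x)$ and $\varepsilon>0$. There is $r>0$ such that*
$$
u(y)-u(x)\le\sup_{q\in Q_\varepsilon(p)}\langle q,y-x\rangle\quad\text{for all }x,y\in\mathbb B(\bar x;r).
$$

**Proof.** Take $\eta$ from Lemma 3.2 for $\varepsilon/2$, and $W$ from Lemma 3.1 for $K:=\mathbb B(\bar x;1)$. Let $L\ge\|p\|$ be a Lipschitz constant for $u$ on $K$ and for $\varphi$ on $K-W$. Choose $r\in(0,1]$ with $4Lr\le\min\{\eta,\varepsilon\}$.

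Fix $x,y\in\mathbb B(\bar x;r)$, $\beta\in(0,\eta/2]$ and $w\in\mathcal P(x;\beta)$. Then
$$
f(w)+\varphi(\bar x-w)<u(\bar x)+\beta+2Lr\le u(\bar x)+\eta.
$$
Hence $g(\bar x-w,p)\le\varepsilon/2$, and so $g(y-w,p)\le\varepsilon/2+2Lr\le\varepsilon$. Pick $q\in\partial\varphi(y-w)$. By (2.1), $q\in Q_\varepsilon(p)$. Moreover,
$$
u(y)-u(x)\le\varphi(y-w)-\varphi(x-w)+\beta\le\langle q,y-x\rangle+\beta .
$$
Bound the right side by the supremum over $Q_\varepsilon(p)$ and let $\beta\downarrow0$. $\square$

## 4. Exact Bounds for Generalized Derivatives of Infimal Convolutions

All the converse implications come from one construction. We start with an infimum of affine functions whose slopes converge weak\*, a device used by Borwein and Fabian [1]. We then cut shallow but steep notches into its graph with translates of the kernel.

**Lemma 4.1.** *Let $\psi:X\to\mathbb R$. Let $\{p_k\},\{q_k\}$ be bounded in $X^*$ with $p_k\xrightarrow{w^*}p$. Let $z_k\in X$, $\|h_k\|=1$ and $0\le\varepsilon_k\to0$. Suppose that*
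$$
\psi(z_k+y)-\psi(z_k)\ge\max\{\langle p_k,y\rangle,\langle q_k,y\rangle\}-\varepsilon_k\quad\text{for all }y\in X,\tag{4.1}
$$
*that $\gamma_k:=\langle q_k-p_k,h_k\rangle\to\gamma>0$, and that one of the sequences $\{p_k\}$, $\{h_k\}$ is constant.*

*After passing to a subsequence, there are vectors $a_k\to0$ and null sequences $\beta_k>0$, $t_k>0$, $c_k<\|p\|/2$ such that*
$$
u(x):=\inf_k\min\big\{\langle p_k,x\rangle+\beta_k,\ \psi(z_k+x-a_k)-\psi(z_k)+c_k\big\}\tag{4.2}
$$
*has the following properties:*

**(i)** *$u(0)=0$ and $p$ is the Gâteaux derivative of $u$ at $0$. It is the Fréchet derivative if $\{p_k\}$ is constant.*

**(ii)** $\displaystyle\liminf_{k\to\infty}\Big[\frac{u(a_k+t_kh_k)-u(a_k)}{t_k}-\langle p,h_k\rangle\Big]\ge\gamma.$

**(iii)** *If $\psi$ is a kernel and $\{z_k\}$ is bounded, then $u=f\oplus\psi$ for an admissible $f$.*

**Proof.** Let $L\ge\gamma$ bound all $\|p_k-p\|$ and $\|q_k-p\|$. Set
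$$
\kappa:=\frac\gamma{2L},\qquad r_1:=\frac12,\qquad r_{k+1}:=\frac{\kappa r_k}k,\qquad\beta_k:=\frac{\gamma r_k}{8k}.
$$
Then $r_j\le\kappa r_k$ and $\beta_j\le\beta_k/k$ for $j>k$. Since one of $\{p_k\}$, $\{h_k\}$ is constant,
$$
\eta_k:=\varepsilon_k+\sup_j|\langle p_k-p,h_j\rangle|\to0.
$$
Passing to a subsequence of the given data, we may assume that $\eta_k\le\beta_k/k$ and $\gamma_k\ge3\gamma/4$. Define
$$
a_k:=-r_kh_k,\qquad c_k:=\langle p,a_k\rangle-\beta_k,\qquad t_k:=\beta_k/\gamma_k\le r_k/6 .
$$
Subtract $\langle p,x\rangle$ from the two entries of the minimum in (4.2), and call the results $A_k(x)$ and $E_k(x)$. Thus $v:=u-p=\inf_k\min\{A_k,E_k\}$ and $A_k(x)=\langle p_k-p,x\rangle+\beta_k$. By (4.1),
$$
E_k(x)\ge\langle p_k-p,x-a_k\rangle-\varepsilon_k-\beta_k\ge\langle p_k-p,x\rangle-2\beta_k,\tag{4.3}
$$
$$
E_k(x)\ge\langle q_k-p,x-a_k\rangle-\varepsilon_k-\beta_k.\tag{4.4}
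$$
The right side of (4.4) is at least $\gamma_kr_k-2\beta_k-L\|x\|\ge\gamma r_k/2-L\|x\|$. Consequently,
$$
E_k(x)\ge0\quad\text{if }\|x\|\le\kappa r_k.\tag{4.5}
$$

To prove (i), note that $A_k(x)\to0$ for each $x$, so $v\le0$. Each function $\min\{A_k,E_k\}$ is nonnegative near $0$. By (4.3), (4.5) and the identity $2\beta_k/(\kappa r_k)=L/(2k)$, it is everywhere at least $-|\langle p_k-p,x\rangle|-L\|x\|/(2k)$. Hence, for every $m$, all $x$ in some neighborhood of $0$ satisfy
$$
0\ge v(x)\ge-\sup_{k\ge m}|\langle p_k-p,x\rangle|-\frac L{2m}\|x\|.
$$
This gives all the assertions of (i).

To prove (ii), put $b_k:=a_k+t_kh_k=-(r_k-t_k)h_k$. We have $v(a_k)\le E_k(a_k)=-\beta_k$. At $b_k$ we have the following bounds:

- $A_j(b_k)\ge\beta_j-\eta_j\ge0$ for all $j$;
- $E_j(b_k)\ge0$ for $j<k$, by (4.5);
- $E_j(b_k)\ge-3\beta_j\ge-3\beta_k/k$ for $j>k$, by (4.3);
- $E_k(b_k)\ge t_k\gamma_k-\eta_k-\beta_k\ge-\beta_k/k$, by (4.4).

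Therefore $(v(b_k)-v(a_k))/t_k\ge\gamma_k(1-3/k)$, which gives (ii).

For (iii), the two entries in (4.2) are the infimal convolutions with $\psi$ of
$$
\langle p_k,\cdot\rangle+\psi^*(p_k)+\beta_k\qquad\text{and}\qquad\delta(\cdot;\{a_k-z_k\})+c_k-\psi(z_k).
$$
The infimum $f$ of all these functions is admissible, and $u=f\oplus\psi$. $\square$

**Theorem 4.2.** *Let $p\in X^*$ and $\|h\|=1$. If $f$ is admissible, $u=f\oplus\varphi$ and $p\in\widehat\partial u(\bar x)$, then*
$$
\operatorname{lip}(u-p)(\bar x)\le\lambda(p),\qquad u^\circ(\bar x;h)\le\langle p,h\rangle+\lambda(p;h).\tag{4.6}
$$
*Each inequality is an equality at $\bar x=0$ for some admissible $f$ such that $u$ is Fréchet differentiable at $0$ with derivative $p$.*

**Proof.** Both inequalities follow from Proposition 3.3 as $\varepsilon\downarrow0$. If $\lambda(p)$ or $\lambda(p;h)$ is zero, the corresponding equality holds for $f=p$, since $u$ is then affine.

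Suppose that $\lambda(p)>0$. Choose $q_k$ and unit vectors $h_k$ with $\Delta(p,q_k)\to0$ and $\langle q_k-p,h_k\rangle\to\lambda(p)$. By (2.1), there are $z_k$ with $\varepsilon_k:=g(z_k,p)+g(z_k,q_k)\to0$. The sequences $\{z_k\}$ and $\{q_k\}$ are bounded, and (4.1) holds with $\psi=\varphi$ and $p_k=p$. Lemma 4.1 gives the required $f$.

If $\lambda(p;h)>0$, use the same argument with $h_k=h$ and $\langle q_k-p,h\rangle\to\lambda(p;h)$. $\square$

## 5. Characterizations for Strict Differentiability

We first settle the question for property (F).

**Theorem 5.1.** *For a kernel $\varphi$ and $p\in X^*$, the following are equivalent:*

**(i)** *$\varphi^*$ is LUR at $p$.*

**(ii)** *For every admissible $f$, the function $f\oplus\varphi$ is Fréchet strictly differentiable wherever $p$ is one of its Fréchet subgradients.*

**(iii)** *For every admissible $f$, the function $f\oplus\varphi$ is Fréchet strictly differentiable wherever $p$ is its Fréchet derivative.*

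*In particular, all infimal convolutions with $\varphi$ have property* (F) *if and only if $\varphi^*$ is LUR. The three statements remain equivalent when "LUR" is replaced by "weak\* LUR" and "Fréchet strictly" by "Hadamard strictly".*

**Proof.** Statement (i) says that $\lambda(p)=0$, so it implies (ii) by (4.6). Clearly (ii) implies (iii). If (iii) holds, the equality case of Theorem 4.2 gives $\lambda(p)=0$. For the last assertion, use $\lambda(p;h)$ for all unit vectors $h$. $\square$

Now we turn to property (G). The implication (i)$\Rightarrow$(ii) below adapts the argument known for distance functions [3, 18]. The new part is (iii)$\Rightarrow$(i).

**Theorem 5.2.** *For a kernel $\varphi$, the following are equivalent:*

**(i)** *$\varphi$ is uniformly Gâteaux differentiable on every bounded set.*

**(ii)** *For every admissible $f$, the function $-(f\oplus\varphi)$ is Clarke regular on $X$.*

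**(iii)** *For every admissible $f$, the function $f\oplus\varphi$ has property* (G).

**Proof.** Assume (i). Let $u=f\oplus\varphi$ and fix $\bar x,h\in X$. Let $\omega(t)$ be the supremum in (2.2) for $\varphi$ and the bounded set
$$
K:=\{x-w\mid x\in\mathbb B(\bar x;1),\ w\in\mathcal P(x;1)\}.
$$
Take $x\in\mathbb B(\bar x;1)$, $0<s\le t$, $\beta\in(0,1]$ and $w\in\mathcal P(x;\beta)$. Put $z:=x-w$. Since difference quotients of convex functions are monotone,
$$
\begin{aligned}
\frac{u(x+th)-u(x)}t+\frac{u(x-sh)-u(x)}s
&\le\frac{\varphi(z+th)-\varphi(z)}t+\frac{\varphi(z-sh)-\varphi(z)}s+\frac{2\beta}s\\
&\le\omega(t)+\frac{2\beta}s .
\end{aligned}
$$
Let $\beta\downarrow0$, and then take the upper limit as $x\to\bar x$ and $s\downarrow0$. This gives
$$
(-u)^\circ(\bar x;h)\le\frac{(-u)(\bar x+th)-(-u)(\bar x)}t+\omega(t).
$$
Letting $t\downarrow0$ proves (ii).

If (ii) holds and $u$ has Gâteaux derivative $p$ at $\bar x$, then $(-u)^\circ(\bar x;h)=-\langle p,h\rangle$ for all $h$. This proves (iii).

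Now suppose that (i) fails. We produce data for Lemma 4.1 with $\psi=\varphi$, $\{z_k\}$ bounded and $\{h_k\}$ constant. The resulting infimal convolution violates (G) at $0$.

If some $\partial\varphi(z)$ contains distinct elements $p,q$, take the constant sequences $z,p,q,h$, where $h$ is a unit vector with $\langle q-p,h\rangle>0$.

Otherwise $\varphi$ is Gâteaux differentiable, and so is $\Phi(z):=\varphi(z)+\varphi(-z)$. The set $\{\Phi\le\Phi(0)+1\}$ is the unit ball of an equivalent norm. This norm is Gâteaux smooth, because the normal cone at a boundary point $z$ is the ray spanned by $\nabla\Phi(z)$. Thus Theorem 2.2 applies to $X$.

Since (i) fails, there are a unit vector $h$, a bounded sequence $\{z_k\}$, numbers $s_k\downarrow0$ and $\gamma_0>0$ with
$$
\varphi(z_k+s_kh)+\varphi(z_k-s_kh)-2\varphi(z_k)\ge\gamma_0s_k .
$$
Put $p_k:=\nabla\varphi(z_k-s_kh)$ and $q_k:=\nabla\varphi(z_k+s_kh)$. These sequences are bounded. The subgradient inequality gives $\langle q_k-p_k,h\rangle\ge\gamma_0$. It also gives (4.1) with $\varepsilon_k=2Ls_k$, where $L$ is a Lipschitz constant of $\varphi$ on a large ball. Along a subsequence, $\{p_k\}$ converges weak\* and $\langle q_k-p_k,h\rangle$ converges, as required. $\square$

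For norms, it is enough to test these properties on distance functions.

**Theorem 5.3.** *In the following statements, $\Omega$ ranges over all nonempty closed subsets of $X$, and only points outside $\Omega$ are considered.*

**(i)** *Every $d(\cdot;\Omega)$ has property* (F) *if and only if the dual norm is LUR.*

**(ii)** *Every $d(\cdot;\Omega)$ is Hadamard strictly differentiable at its points of Fréchet differentiability if and only if the dual norm is weak\* LUR.*

**(iii)** *Every $d(\cdot;\Omega)$ has property* (G) *if and only if the norm is uniformly Gâteaux differentiable.*

*Under the rotundity condition in* (i) *or* (ii), *the corresponding strict differentiability holds wherever $\widehat\partial d(\cdot;\Omega)$ is nonempty.*

**Proof.** For sufficiency, apply Theorems 5.1 and 5.2 to $\varphi=\frac12\|\cdot\|^2$ and $u=\frac12d(\cdot;\Omega)^2$. Outside $\Omega$, all the properties involved pass between $u$ and $\sqrt{2u}$.

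In case (iii) we must check (2.2) for $\varphi$. The quotient in (2.2) for $\varphi$ at $z$ is at most $\|z\|$ times the quotient for the norm, plus $t\|h\|^2$. The quotient for the norm is at most $2\|h\|$, and it tends to zero uniformly on $\{\|z\|\ge\varepsilon\}$ for every $\varepsilon>0$. Hence (2.2) holds for $\varphi$ on bounded sets.

For necessity, we apply Lemma 4.1 with $\psi=\|\cdot\|$ and with $z_k,p_k,q_k$ of norm one.

If the dual norm is not LUR, choose unit $p,q_k,h_k$ with $\|p+q_k\|\to2$ and $\langle q_k-p,h_k\rangle\to\gamma>0$. If it is not weak\* LUR, we can also make $\{h_k\}$ constant. In both cases put $p_k:=p$ and choose unit vectors $z_k$ with $\langle p+q_k,z_k\rangle\to2$. Then (4.1) holds with $\varepsilon_k:=2-\langle p+q_k,z_k\rangle$. If the norm is not uniformly Gâteaux differentiable, choose the data as in the proof of Theorem 5.2, with the norm in place of $\varphi$ and with $\|z_k\|=1$.

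Let $u$ now be the function (4.2). Let $\Omega$ be the closure of the union of all the sets
$$
\{x\mid\langle p_k,x\rangle\le-\tfrac12-\beta_k\}\qquad\text{and}\qquad\mathbb B\big(a_k-z_k;\tfrac12-c_k\big).
$$
The radii are positive since $c_k<\|p\|/2\le1/2$. The formulas for the distance to a half-space and to a ball give
$$
d(\cdot;\Omega)=\max\{u+\tfrac12,\,0\}.
$$
Thus $0\notin\Omega$ and $d(\cdot;\Omega)=u+\frac12$ near $0$. By Lemma 4.1, the property in question fails at $0$. $\square$

**Example 5.4.** Let $\theta:\mathbb R\to[0,\infty)$ be convex and $C^\infty$, with $\theta=0$ on $(-\infty,0]$ and $\theta'=1$ on $[1,\infty)$. For $z=(\zeta_k)\in\ell^2$, define
$$
\varphi(z):=\theta(\|z\|^2-4)+\sum_{k=1}^\infty\frac1k\,\theta\big(k(\zeta_k-1)\big).
$$
The sum is locally finite and at most $\|z\|^2$, so $\varphi$ is a $C^\infty$ kernel. Condition (2.2) holds on bounded sets for finitely supported $h$, and hence for all $h$ by density. Thus every $f\oplus\varphi$ has property (G).

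Let $e_k$ be the unit vectors of $\ell^2$. At $(1+1/k)e_k$, the value of $\varphi$ is $\theta(1)/k$ and its gradient is $e_k$. Since $\varphi^*(0)=0$, formula (2.1) gives $\Delta(0,e_k)\to0$. Hence $\lambda(0)\ge1$, and some $f\oplus\varphi$ has Fréchet derivative $0$ at a point where its Lipschitz modulus is at least $1$.

## 6. Generic Differentiability of Infimal Convolutions

In Asplund spaces, the weak\* version of Theorem 5.1 is enough to give generic Fréchet strict differentiability. The proof uses the slicing argument familiar from the theory of minimal cuscos [4, 15].

**Theorem 6.1.** *Suppose that $X$ is Asplund and $\varphi^*$ is weak\* LUR. Then, for every admissible $f$, the points of Fréchet strict differentiability of $f\oplus\varphi$ form a dense $G_\delta$ set. Both assumptions hold if $\varphi^*$ is LUR.*

**Proof.** Let $u=f\oplus\varphi$. For $\varepsilon>0$, let $G_\varepsilon$ be the union of all open sets $V$ with $\operatorname{diam}\widehat\partial u(V)<\varepsilon$. By Theorem 2.1(i), (iii) and the completeness of $X^*$, the set of points of Fréchet strict differentiability is $\bigcap_kG_{1/k}$. It remains to show that $G_\varepsilon$ is dense.

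Let $U$ be a nonempty bounded open set. Then $\widehat\partial u(U)$ is nonempty and bounded, so it has a nonempty slice
$$
\{q\in\widehat\partial u(U)\mid\langle q,h\rangle>\alpha\}
$$
of diameter less than $\varepsilon$. Pick $p$ in this slice and $\bar x\in U$ with $p\in\widehat\partial u(\bar x)$. By Theorem 5.1, $u^\circ(\bar x;-h)=-\langle p,h\rangle<-\alpha$. By upper semicontinuity, $u^\circ(x;-h)<-\alpha$ on an open neighborhood $V\subset U$ of $\bar x$.

Every $q\in\widehat\partial u(x)$ satisfies $\langle q,-h\rangle\le u^\circ(x;-h)$. Hence $\widehat\partial u(V)$ lies in the slice, and $V\subset G_\varepsilon$.

Finally, if $\varphi^*$ is LUR, then $\varphi=\delta(\cdot;\{0\})\oplus\varphi$ is Fréchet differentiable by Theorem 5.1. Composing it with a smooth cutoff gives a Fréchet differentiable bump function, so $X$ is Asplund by [8]. $\square$

In particular, if $X$ is Asplund and the dual norm is weak\* LUR, every distance function to a closed set is generically Fréchet strictly differentiable outside that set. To show that strict convexity of the dual norm is not enough, we use the following renorming, which is proved in the Appendix.

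**Lemma 6.2.** *Let $X$ be nonreflexive with separable dual. There are an equivalent Fréchet smooth norm with strictly convex dual, a biorthogonal system $(e_k,e_k^*)$ in $X\times X^*$ with $e_k^*\xrightarrow{w^*}0$, and numbers $0\le\tau_k\to0$ with the following properties. The cone*
$$
C:=\Big\{\sum_ka_ke_k^*\ \Big|\ a\in\ell^1,\ a\ge0\Big\}
$$
*is weak\* closed, and*
$$
\|e_n^*\|=1+\tau_n,\qquad\|p+te_n^*\|\ge\|p\|+t(1-\tau_n)\quad\text{for all }p\in C,\ t\ge0,\ n\in\mathbb N.\tag{6.1}
$$

Equip $X$ with this norm and put $N:=\{x\mid\langle e_k^*,x\rangle\le0\text{ for all }k\}$. The polar cone of $N$ is $C$, so
$$
d(x;N)=\sup\{\langle p,x\rangle\mid p\in C,\ \|p\|\le1\}.\tag{6.2}
$$
Call a nonempty closed set $A$ a *lower set* if $A+N\subset A$.

**Lemma 6.3.** *Let $A$ be a lower set, let $\tau_n<1$, and let $c\in\mathbb R$. Put $\ell(x):=\langle e_n^*,x\rangle-c$ and $H:=\{\ell\le0\}$. Then $A\cap H$ is a lower set, and*
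$$
\frac{\ell(x)}{1+\tau_n}\le d(x;A\cap H)\le\max\Big\{d(x;A),\frac{\ell(x)}{1-\tau_n}\Big\}\quad\text{for all }x\in X.
$$

**Proof.** The set $A\cap H$ is closed and stable under addition of $N$. It is nonempty because $-e_n\in N$. The first inequality follows from $\|e_n^*\|=1+\tau_n$.

For the second, fix $w\in A$ and put $M:=\max\{\|x-w\|,\ell(x)/(1-\tau_n)\}$. It suffices to prove $d(x;A\cap H)\le M$, which is clear if $w\in H$. Otherwise put $w':=w-\ell(w)e_n$. Then $\ell(w')=0$ and $w'+N\subset A\cap H$.

Write any $p\in C$ as $p_0+te_n^*$, with $p_0\in C$, $\langle p_0,e_n\rangle=0$ and $t\ge0$. By (6.1),
$$
\langle p,x-w'\rangle=\langle p_0,x-w\rangle+t\ell(x)\le\big(\|p_0\|+t(1-\tau_n)\big)M\le\|p\|M .
$$
Now (6.2) gives $d(x;w'+N)\le M$. $\square$

The construction below is in the spirit of Preiss's Lipschitz function [16] that fails to be Fréchet differentiable on a residual set. Lemma 6.3 allows us to remain among distance functions.

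**Theorem 6.4.** *Let $X$ be a nonreflexive Banach space with separable dual. There are an equivalent Fréchet smooth norm with strictly convex dual and a nonempty closed set $\Omega\ne X$ such that:*

**(i)** *$d(\cdot;\Omega)$ is Fréchet strictly differentiable at no point of $X\setminus\Omega$.*

**(ii)** *$\widehat\partial d(x;\Omega)=\emptyset$ for all $x$ in a dense $G_\delta$ subset of $X\setminus\Omega$.*

**Proof.** Use the norm of Lemma 6.2 and a dense sequence $\{x_k\}$ in $X$. Starting from $\Omega_1:=N$ and $r_0:=1$, we construct increasing lower sets $\Omega_k$ and numbers $0<r_k\le r_{k-1}/(16k)$. Write $u_k:=d(\cdot;\Omega_k)$.

If $x_k\in\Omega_k$, put $\Omega_{k+1}:=\Omega_k$ and $r_k:=r_{k-1}/(16k)$. Otherwise call $k$ *active*, and choose $r_k$ so that also $8r_k<u_k(x_k)$. Since $u_k(x+y)\le u_k(x)$ for $y\in N$, the set $A:=\{u_k\le8r_k\}$ is a lower set. Its distance function is $\max\{u_k-8r_k,0\}$. For an index $n\ge k$ with $\tau_n<1$, to be fixed below, define
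$$
\ell_k(x):=\langle e_n^*,x-x_k\rangle+u_k(x_k)-4r_k,\qquad\Omega_{k+1}:=\Omega_k\cup\big(A\cap\{\ell_k\le0\}\big).
$$
On $\mathbb B(x_k;r_k)$ we have $0<\ell_k\le u_k(x_k)$ and $|\ell_k-(u_k-4r_k)|\le3r_k$. Hence $d(\cdot;A)\le\ell_k\le u_k$ on this ball, and Lemma 6.3 gives
$$
\frac{\ell_k}{1+\tau_n}\le u_{k+1}\le\frac{\ell_k}{1-\tau_n}\quad\text{on }\mathbb B(x_k;r_k).
$$
Fix $n=n_k$ so large that $|u_{k+1}-\ell_k|\le r_k/k$ there.

Let $\Omega$ be the closure of $\bigcup_k\Omega_k$, and let $u:=d(\cdot;\Omega)=\lim_ku_k$. Every step satisfies $u_k-8r_k\le u_{k+1}\le u_k$ on $X$. Therefore
$$
0\le u_{k+1}-u\le8\sum_{j>k}r_j\le16r_{k+1}\le\frac{r_k}{k+1}\qquad(k\ge0).
$$
In particular $u\ge d(\cdot;N)-1$, so $\Omega\ne X$. For active $k$ we obtain $|u-\ell_k|\le2r_k/k$ on $\mathbb B(x_k;r_k)$. It follows that
$$
|u(x+y)-u(x)-\langle e_{n_k}^*,y\rangle|\le\frac8k\|y\|\quad\text{whenever }\|x-x_k\|\le\frac{r_k}2,\ \ \|y\|=\frac{r_k}2.\tag{6.3}
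$$

Every $k$ with $x_k\notin\Omega$ is active. Also, $\{e_{n_k}^*\}$ has no norm convergent subsequence, since it is weak\* null and its terms have norm at least one.

Suppose that $u$ has Fréchet strict derivative $p$ at some $\bar x\notin\Omega$. Take a subsequence of active indices with $x_k\to\bar x$. Then (6.3) with $x=x_k$ gives $\|e_{n_k}^*-p\|\to0$ along it, a contradiction. This proves (i).

Let $G$ be the set of points of $X\setminus\Omega$ that lie in $\operatorname{int}\mathbb B(x_k;r_k/2)$ for infinitely many active $k$. By Baire's theorem, $G$ is a dense $G_\delta$ subset of $X\setminus\Omega$. If $x\in G$ and $p\in\widehat\partial u(x)$, then (6.3) gives, along those indices,
$$
\langle p-e_{n_k}^*,y\rangle\le o(1)\|y\|\quad\text{uniformly for }\|y\|=r_k/2 .
$$
Again $\|e_{n_k}^*-p\|\to0$ along a subsequence, a contradiction. This proves (ii). $\square$

## Appendix: A Renorming of Nonreflexive Spaces

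The norm below is obtained by adding a compact Hilbertian norm to a dual norm. For $c_0$, this is a familiar way of producing smooth $M$-embedded renormings; see [11, Chapter III].

**Proof of Lemma 6.2.** The dual ball is weak\* sequentially compact, since $X$ is separable. It is not weakly sequentially compact, since $X$ is not reflexive. Hence there are a weak\* null sequence $\{y_n^*\}$ and $\xi\in X^{**}$ with $\langle\xi,y_n^*\rangle\to1$.

Given biorthogonal pairs $(e_j,e_j^*)$ for $j<k$, choose $n\ge k$ so large that
$$
y^*:=y_n^*-\sum_{j<k}\langle y_n^*,e_j\rangle e_j^*
$$
is within $1/k$ of $y_n^*$ and satisfies $\langle\xi,y^*\rangle>1/2$. Put $e_k^*:=y^*/\langle\xi,y^*\rangle$. This functional is nonzero and vanishes on $e_1,\dots,e_{k-1}$, so it is not in the span of $e_1^*,\dots,e_{k-1}^*$. We can therefore choose $e_k$ to extend the biorthogonal system. The resulting sequence satisfies $e_k^*\xrightarrow{w^*}0$ and $\langle\xi,e_k^*\rangle=1$.

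Since $X^*$ is separable, $X$ has an equivalent norm $|\cdot|$ with LUR dual [6, Section II.2]. Rescale it so that $|\xi|\le1$. Define $S:X\to c_0$ by $Sx:=(\langle e_k^*,x\rangle)_k$, so that $S^*a=\sum_ka_ke_k^*$. By the Hahn–Banach theorem, the dual of the norm $\max\{\|Sx\|_\infty,|x|\}$ is
$$
\nu(p)=\min\{\|a\|_1+|r|\mid a\in\ell^1,\ r\in X^*,\ p=S^*a+r\}.
$$
This formula shows that $\nu(p)\ge\langle\xi,p\rangle$. Hence
$$
\nu(S^*a)=\|a\|_1\quad\text{for }a\ge0.\tag{A.1}
$$

Say that a dual norm has property (K) if every weak\* convergent sequence whose norms converge to the norm of its limit converges in norm. The norm of $\ell^1=c_0^*$ and every LUR dual norm have (K).

We claim that $\nu$ has (K). Let $p_j\xrightarrow{w^*}p$ and $\nu(p_j)\to\nu(p)$, and take optimal decompositions $p_j=S^*a^j+r_j$. Every subsequence has a further subsequence along which $a^j\xrightarrow{w^*}a$ and $r_j\xrightarrow{w^*}r$. Then $p=S^*a+r$, and
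$$
\nu(p)\le\|a\|_1+|r|\le\liminf_j\|a^j\|_1+\liminf_j|r_j|\le\nu(p).
$$
Thus $\|a^j\|_1\to\|a\|_1$ and $|r_j|\to|r|$. Both components converge in norm, which proves the claim.

Let $\{v_i\}$ be dense in the unit ball of $(X,|\cdot|)$, and set
$$
\mu(p):=\Big(\sum_{i=1}^\infty4^{-i}\langle p,v_i\rangle^2\Big)^{1/2},\qquad\|p\|:=\nu(p)+\mu(p).
$$
The norm $\mu$ is strictly convex, weak\* lower semicontinuous, and weak\* continuous on bounded sets. Hence $\|\cdot\|$ is the dual of an equivalent norm on $X$, is strictly convex, and has (K).

To verify Fréchet smoothness, let $\|x\|=1$, $\|p_j\|\le1$ and $\langle p_j,x\rangle\to1$. Every weak\* cluster point of $\{p_j\}$ is a unit functional norming $x$, and there is only one such functional by strict convexity. So $\{p_j\}$ converges weak\*, and then in norm by (K). Šmulian's criterion [6, Theorem I.1.4] shows that the norm is Fréchet differentiable at $x$.

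Put $\tau_n:=\mu(e_n^*)$, which tends to $0$. Then (6.1) follows from (A.1) and the triangle inequality for $\mu$. Finally, (A.1) gives
$$
C\cap\{\|p\|\le R\}=S^*\{a\ge0\mid\|a\|_1\le R\}\cap\{\|p\|\le R\},
$$
which is weak\* compact for every $R>0$. By the Krein–Šmulian theorem, $C$ is weak\* closed. $\square$
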